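# The cost of unobserved factor loadings in conditional estimation for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a time series of curves whose Karhunen–Loève factor loadings are independent Markov chains. We ask how well the transition distribution of the leading loading can be estimated, in the Kolmogorov metric, when the eigenfunctions are unknown. Under the conditions of Battey and Sancetta (2013), we show that no estimator has a guaranteed rate of convergence, even for i.i.d. curves with a smooth covariance function. We then let the transition distribution be Hölder of order $\beta\in[1/2,1]$ in the conditioning variable and of order $\kappa\in(0,1]$ in its argument, and let the covariance be comparable to a known operator with eigenvalues $s^{-\gamma}$, $\gamma>1$. Under geometric absolute regularity, an eigenvalue gap, and tail and density conditions, the minimax rate at a generic conditioning curve is $n^{-\varrho}$ up to logarithms, where
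$$\varrho=\min\Big\{\frac{\beta}{2\beta+1},\ \frac{\gamma}{1/\kappa+(\gamma-1/2)(1+1/\beta)}\Big\}.$$
The first exponent is the one for observed loadings. The rate is attained by a nearest neighbour estimator whose direction is chosen by an independence criterion. The same estimator based on the empirical eigenfunction is polynomially slower when $\kappa<2\beta/(2\beta+1)$.

*Keywords:* functional data analysis, Karhunen–Loève expansion, Kolmogorov metric, minimax lower bound, nearest neighbour estimator.

*AMS subject classifications:* primary 62G20, 62M05; secondary 62H25.

## 1. Introduction

Many methods for functional data reduce each curve to a few principal component scores, or factor loadings, and apply a low dimensional procedure to them. The loadings are not observed, because they depend on the eigenfunctions of the covariance operator. These can be estimated at rate $n^{-1/2}$, so one expects the first step to be negligible next to a nonparametric second step.

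Several results support this expectation. Delaigle and Hall (2010) confirm it for smooth densities of loadings, and Samarov and Tsybakov (2004) for smooth densities of finitely many independent components. Jeon and Van Bever (2022) study additive regression on estimated loadings. In finite dimensional index models, an unknown direction costs a logarithmic factor in pointwise estimation (Lepski and Serdyukova, 2014; Serdyukova, 2026). Minimax theory is available for the eigenfunctions themselves (Yan and Yao, 2026) and for linear prediction of curves (Mas and Roche, 2026). Hörmann et al. (2021) estimate conditional distributions in functional regression. Less favourable results concern regression with many parameters, where the empirical distribution of the residuals can be biased (Mammen, 1996).

The closest work is that of Battey and Sancetta (2013), henceforth BS. They model the loadings as independent Markov chains and estimate each transition distribution by nearest neighbours. Their Theorem 1 states the rate $n^{-\beta/(2\beta+2)}$ in the Kolmogorov metric, whether the loadings are observed or estimated. The transition distribution is assumed $\beta$-Hölder in the conditioning variable, but only absolutely continuous in its argument. This is natural, since with observed data the Kolmogorov metric requires no smoothness at all.

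This paper determines how far such a result can be taken. There are three contributions.

First, under the conditions of BS, every estimator converges arbitrarily slowly for some fixed i.i.d. process. The rate in their Theorem 1 therefore needs a further assumption.

Second, we add a Hölder condition in the argument of the transition distribution and, under Conditions 1–3 below with $\beta\ge1/2$, find the minimax exponent. There is an explicit threshold below which not observing the loadings costs a power of $n$. We know of no earlier lower bound of this kind for the distribution of a single, well separated principal component.

Third, on a range of smoothness above that threshold, the exponent for observed loadings is attainable, but not with the empirical eigenfunction. Our estimator corrects the eigenfunction by using the independence of the loadings.

Section 2 fixes notation and Section 3 contains the estimator and the main theorems. Section 4 concerns the empirical eigenfunction. Section 5 discusses the conditions and the origin of the methods. Proofs are in Section 6.

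## 2. Background

Let $\mathcal H=L_2[0,1]$ have norm $|\cdot|$ and a known orthonormal basis $(e_s)_{s\ge1}$. We observe $Y_1,\dots,Y_n$ from a strictly stationary, mean zero sequence with covariance operator $C_0$, eigenvalues $\lambda_1>\lambda_2\ge\cdots$ and eigenfunctions $\varphi_s$. Separating the first term of the Karhunen–Loève expansion, write
$$Y_i=\sum_{s\ge1}Z_{i,s}\varphi_s=Z_i\varphi+R_i,\qquad \varphi=\varphi_1,\quad Z_i=Z_{i,1}.\tag{2.1}$$
Let $P(z|u)=\Pr(Z_1\le z\mid Z_0=u)$. For a fixed $x\in\mathcal H$, the object to be estimated is
$$F(z)=P(z\mid\langle x,\varphi\rangle),$$
and the loss is the supremum norm $\|\cdot\|_\infty$. Given an estimator $\widehat\varphi$ and a radius $r$, BS use
$$P_n(z)=\frac{\sum_{i=2}^n\mathbb 1\{|\langle\widehat\varphi,Y_{i-1}-x\rangle|\le r,\ \langle\widehat\varphi,Y_i\rangle\le z\}}{\sum_{i=2}^n\mathbb 1\{|\langle\widehat\varphi,Y_{i-1}-x\rangle|\le r\}}.\tag{2.2}$$

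We write $\phi$ for the standard normal density, $|\cdot|_F$ and $|\cdot|_{op}$ for the Hilbert–Schmidt and operator norms, and $\preceq$ for the order of self-adjoint operators. The relation $a\lesssim b$ means $a\le Cb$, and $a\lessapprox b$ means $a\le Cb(\log n)^C$. Constants $c,C>0$ may depend on $x$ and on the parameters in Conditions 1–3. "With high probability" means with probability tending to one, uniformly over the processes considered.

## 3. Conditional estimation

We begin with i.i.d. curves, for which $F$ is simply the distribution function of $Z_i$.

**Theorem 1.** *Let $\lambda_2>\lambda_3>\cdots>0$ be summable, let $0<\varepsilon_n\to0$, and let $\widehat F_n$ be any sequence of estimators. There are an orthonormal basis $(\varphi_s)$ with $|\varphi_s-e_s|\le1/2$, and a symmetric, compactly supported density $f$ with variance larger than $\lambda_2$, with the following property. If the curves (2.1) are i.i.d. with independent loadings $Z_{i,1}\sim f$ and $Z_{i,s}\sim N(0,\lambda_s)$, $s\ge2$, then*
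$$\Pr\big(\|\widehat F_n-F\|_\infty\ge\varepsilon_n\big)\ge\tfrac14\quad\text{for infinitely many }n.$$
*If $(e_s)$ is the trigonometric basis and $\lambda_s=2^{-s}$ for $s\ge2$, the covariance function can be taken infinitely differentiable.*

To obtain rates, the continuity of $F$ has to be quantified. Fix $\beta,\kappa\in(0,1]$, $\gamma>1$ and $L\ge1$. Let $D$ be the operator with $De_s=s^{-\gamma}e_s$.

**Condition 1.** *(i) $(Z_i)$ is a Markov chain independent of $(R_i)$. The absolute regularity coefficient of $(Y_i)$ at lag $m$ is at most $Le^{-m/L}$. (ii) $\mathbb Ee^{|Z_0|/L}\le L$. For each nonzero $v\perp\varphi$, the variable $\langle v,R_0\rangle$, standardised to unit variance, has a density bounded by $t\mapsto Le^{-|t|/L}$.*

**Condition 2.** *$L^{-1}D\preceq C_0\preceq LD$, $\lambda_1-\lambda_2\ge1/L$ and $\langle\varphi,e_1\rangle\ge1/L$.*

**Condition 3.** *For all $z,z',u,u'$,*
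$$|P(z|u)-P(z|u')|\le L|u-u'|^\beta,\qquad |P(z|u)-P(z'|u)|\le L|z-z'|^\kappa.\tag{3.1}$$
*Within distance $1/L$ of $\langle x,\varphi\rangle$, the variable $Z_0$ has an $L$-Lipschitz density bounded below by $1/L$.*

Let $\mathcal P$ be the class of processes satisfying Conditions 1–3, and put
$$\varrho=\min\Big\{\frac{\beta}{2\beta+1},\ \frac{\gamma}{1/\kappa+(\gamma-1/2)(1+1/\beta)}\Big\},\qquad\varepsilon=n^{-\varrho}.\tag{3.2}$$
We shall assume $\varrho\le\beta/2$, which is automatic when $\beta\ge1/2$.

### 3.1. Summary of the estimation procedure

Let $r=\varepsilon^{1/\beta}$, $\ell=\lceil\log^2n\rceil$ and $N=\lfloor n/(4\ell)\rfloor$. Choose $k=2^J$ with $nr\varepsilon\le k<2nr\varepsilon$. For $0\le j<J$, let $\Pi_j$ project on the span of $\{e_s:2^j\le s<2^{j+1}\}$. Let $\Pi_J$ project on the closed span of $\{e_s:s\ge k\}$.

1. Divide the sample into $N$ stretches of length $4\ell$. In the $i$th stretch, let $Y_i^\circ,Y_i^-,Y_i^+,Y_i'$ be the curves in positions $\ell$, $2\ell$, $2\ell+1$ and $4\ell$.

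2. Let $\widetilde\varphi$ be a leading unit eigenfunction of $\widetilde C=N^{-1}\sum_iY_i^\circ\otimes Y_i^\circ$, with $\langle\widetilde\varphi,e_1\rangle\ge0$. The candidate directions are $\Psi=\{\psi\in\widetilde\varphi+K:|\psi|=1\}$, where
$$K=\{w:|\Pi_jw|\le\ell\,2^{j(1-\gamma)/2}N^{-1/2},\ 0\le j\le J\}.$$

3. Select the neighbours $I=\{i:|\langle\widetilde\varphi,Y_i^--x\rangle|\le r\}$ and define, with $0/0=0$,
$$\widehat G_{\psi,v}(t)=\frac1{|I|}\sum_{i\in I}\mathbb 1\{\langle\psi,Y_i^+\rangle+\langle v,Y_i'\rangle\le t\}.$$

4. Let $\widehat\psi$ minimise over $\Psi$, to within $1/n$, the criterion
$$\widehat\Delta(\psi)=\sup_{\psi'\in\Psi}\big\|\widehat G_{\psi',0}-\widehat G_{\psi,\psi'-\psi}\big\|_\infty.$$
The estimator is $\widehat F=\widehat G_{\widehat\psi,0}$.

The idea of step 4 is as follows. When $\psi=\varphi$, the two terms of $\langle\psi',Y\rangle=\langle\psi,Y\rangle+\langle\psi'-\psi,Y\rangle$ are almost independent. Computing the second term from a different curve should then leave the distribution almost unchanged.

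**Theorem 2.** *Suppose $\varrho\le\beta/2$ and $\langle x,e_1\rangle\ne0$. For $L$ large enough, depending on $x,\beta,\gamma,\kappa$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widehat F_n}\ \sup_{\mathcal P}\ \Pr\big(\|\widehat F_n-F\|_\infty\ge c\,n^{-\varrho}/\log n\big)\ge\tfrac25,$$
*where the infimum is over all estimators. This remains true in the subclass where the $R_i$ are i.i.d. Gaussian, so that all loadings are independent Markov chains.*

**Theorem 3.** *Suppose $\varrho\le\beta/2$. For some $C<\infty$, the estimator of steps 1–4 satisfies*
$$\sup_{\mathcal P}\Pr\big(\|\widehat F-F\|_\infty>n^{-\varrho}(\log n)^C\big)\to0.$$

**Remark 1.** If $\varphi$ is known, use it in step 3 with $r=n^{-1/(2\beta+1)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\widehat G_{\varphi,0}$ then has exponent $\beta/(2\beta+1)$ for every $\kappa$. For $\beta\ge1/2$, Theorems 2 and 3 show that this exponent survives an unknown $\varphi$ exactly when
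$$\kappa\ge\kappa_*:=\Big(\gamma+\frac12+\frac1{2\beta}\Big)^{-1}.$$

## 4. Eigenfunction estimation

The empirical eigenfunction is accurate enough to localise the search in step 4.

**Lemma 1.** *Under Conditions 1 and 2, $\varphi\in\Psi$ with high probability.*

In general it is not accurate enough to replace that search.

**Proposition 1.** *Let $\kappa<1$. Let $\widehat\varphi$ in (2.2) be the leading eigenfunction of the empirical covariance operator, with $\langle\widehat\varphi,e_1\rangle\ge0$. There is an i.i.d. process such that, for almost every $x$ under its marginal law, the process belongs to $\mathcal P$ for large $L$ and the following holds for some $c>0$. Whenever $r\to0$ and $r\sqrt n\to\infty$,*
$$\liminf_{n\to\infty}\Pr\big(\|P_n-F\|_\infty\ge cn^{-\kappa/2}\big)\ge\tfrac12.$$

The restriction on $r$ is the one that BS impose for a root-$n$ consistent eigenfunction.

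**Remark 2.** From (3.2), $\kappa/2<\varrho$ exactly when $\kappa<2\beta/(2\beta+1)$, and this bound exceeds $\kappa_*$. For example, take $\beta=1$, $\gamma=4$ and $\kappa=\kappa_*=1/5$. Theorem 3 gives $n^{-1/3}$ up to logarithms, while (2.2) can do no better than $n^{-1/10}$.

## 5. Remarks on conditions and results

**Condition 1.** Only the leading loading needs to be independent of the others. The density bound holds if the remaining loadings are independent and log-concave, for instance Gaussian or uniform, because their linear combinations are then log-concave. Our mixing and moment requirements are stronger than those of BS. This strengthens Theorem 2 and restricts Theorem 3.

**Condition 2.** The operator inequality plays the role of smoothness of the covariance function and implies $\lambda_s\asymp s^{-\gamma}$. It does not require $C_0$ and $D$ to share eigenfunctions. The last inequality fixes the sign of $\varphi$.

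**Condition 3.** Exponents $\kappa<1$ allow unbounded densities. For example, (3.1) holds with $\beta=1$ for $Z_i=b(Z_{i-1})\Gamma_i-c$, where $\log b$ is bounded and Lipschitz and the $\Gamma_i$ are i.i.d. gamma variables of shape $\kappa$.

**Theorem 1.** The smooth version of the example satisfies Conditions 1–5 of BS. Its loadings are independent and i.i.d., all moments are finite and the eigenvalues are distinct. The empirical eigenfunctions are root-$n$ consistent, and every nonzero projection has a density that does not depend on the past.

Suppose that (2.2) had error $O_p(n^{-1/4})$ for almost all $x$, as their Theorem 1 states for $\beta=1$. Evaluating it at $x=Y_{n+1}$ would give error $o_p(n^{-1/8})$ by dominated convergence, contradicting our Theorem 1. The step responsible is their "Control over II". It bounds the effect of a shift $\delta''$ in the argument of the transition distribution by $O(\delta'')$, which amounts to assuming $\kappa=1$. Our example contradicts neither consistency nor their result for Lipschitz functionals.

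**Theorem 2.** The second exponent can be interpreted as follows. Put
$$h_k=k^{1/2-\gamma}n^{-1/2}.\tag{5.1}$$
This is the error in a loading caused by the uncertainty about the coordinates of $\varphi$ beyond the $k$th. A feature of $F$ of width $h_k$ may carry mass $p\asymp h_k^\kappa$. It need only be present for conditioning values in a window of length $p^{1/\beta}$, so about $np^{1+1/\beta}$ observations come from it. If these are fewer than $k$, they cannot determine the uncertain coordinates. Balancing the two relations gives (3.2).

The proof compares two mixtures (Tsybakov, 2009). It hides an oscillation under Gaussian noise, as in lower bounds for deconvolution (Fan, 1991). Here the noise is produced by the unknown eigenfunction. Related ideas are the confounding of a dense signal with noise in regression (Verzelen and Gassiat, 2018) and the hidden direction constructions of Diakonikolas et al. (2017).

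**Theorem 3.** Estimation by minimum distance from independence goes back to Manski (1983). Our criterion controls the error in $F$ through a division of Fourier transforms (Lemma 5), a device from approximation theory (Shapiro, 1968). Lemma 4 is an elementary relative of the bounds on sparse sums in Adamczak et al. (2010).

The procedure uses $\beta$, $\gamma$ and $\kappa$, and we do not claim that it can be computed in polynomial time. We do not determine the logarithmic factors, nor the rate when $\varrho>\beta/2$, where the radius $r$ would fall below $n^{-1/2}$.

## 6. Proofs

We first prove the lower bounds, then follow the steps of Section 3.1, and finally treat the estimator (2.2).

### The lower bounds

**Proof.** [Theorem 1] We use a standard fact. If a random vector $\zeta$ has a Lebesgue density and affine maps $M_\eta$ converge to an invertible $M$, then $M_\eta\zeta\to M\zeta$ in total variation. Call a pair $((\varphi_s),f)$ a model.

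*One step.* Fix a model, a sample size $n$ and $p\in(0,1)$. For $\theta\in\mathrm{span}(\varphi_2,\dots,\varphi_{n+1})\cong\mathbb R^n$, let
$$A_\theta y=\langle y,\varphi_1\rangle\theta-\langle y,\theta\rangle\varphi_1.$$
For $j\in\{1,2\}$ and small $\tau,\eta>0$, define a new model by two changes. Rotate the basis by $\exp(\eta A_\theta)$. With probability $p$, replace the first loading by $\eta T$, where $T$ is uniform on $[-j\tau,j\tau]$, and call such a curve marked. The new distribution functions do not depend on $\theta$, and those for $j=1$ and $j=2$ are at distance $p/4$.

Give $\theta$ the standard normal prior and reveal the marks. Only the coordinates $(U,X)\in\mathbb R\times\mathbb R^n$ of a curve along the old $\varphi_1,\dots,\varphi_{n+1}$ are informative. Let $W$ be its vector of loadings $2,\dots,n+1$. As $\eta\to0$,
$$(U,X)\to(Z,W)\ \text{ if unmarked},\qquad (U/\eta,X)\to(T-\langle\theta,W\rangle,W)\ \text{ if marked},$$
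where $Z\sim f$. By the fact above, convergence is in total variation for each $\theta$. It therefore holds for the whole sample after integrating over $\theta$.

In the limit experiment, condition on the marks, the unmarked curves and all the $W_i$. There are at most $n$ marked $W_i$, so they are almost surely linearly independent, and the vector of the corresponding $\langle\theta,W_i\rangle$ has a density. A shift by the $T_i$ changes its law by $o(1)$ in total variation as $\tau\to0$. By dominated convergence, we can fix $\tau$ so that, for all small $\eta$, the two mixtures are within $1/10$ in total variation.

Hence $\widehat F_n$ has error at least $p/8$ with probability at least $0.45$, on average over $j$ and $\theta$. Choose $M$ with $\Pr(|\theta|>M)\le0.1$. For some $j$ and some $|\theta|\le M$, that probability is at least $1/3$. By taking $\eta$ small, we make the rotation as close to the identity as desired, and the law of one curve changes by at most $2p$ in total variation.

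*Iteration.* Start from $(e_s)$ and the centred uniform density of variance $4\lambda_2$. At stage $b\ge1$, apply the step with $n=n_b>n_{b-1}$ and $p_b=16\varepsilon_{n_b}$. Take $n_b$ so large that
$$p_b\le2^{-b-1},\qquad p_b\le2^{-b}\min\{\varepsilon_{n_a},1/(24n_a)\}\quad\text{for all }1\le a<b.$$
Take the rotation within $2^{-b-1}$ of the identity in operator norm, and $\tau,\eta\le1$.

The bases converge to an orthonormal basis with $|\varphi_s-e_s|\le1/2$. The densities converge in $L_1$ to a symmetric, compactly supported density of variance at least $2\lambda_2$. The laws of a curve are Cauchy in total variation and converge weakly to the law of the limit model, so they converge to it in total variation.

The stages after $a$ change $F$ by at most $\varepsilon_{n_a}$, and change the law of $n_a$ curves by at most $1/12$. Since $p_a/8=2\varepsilon_{n_a}$, the assertion holds at every $n_a$.

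In the trigonometric case, stage $b$ adds a trigonometric polynomial to a smooth covariance function. Taking $p_b$ and then $\eta$ smaller makes its $C^b$ norm at most $2^{-b}$. The limit is then smooth. □

**Proof.** [Theorem 2] Put $x_1=\langle x,e_1\rangle$. For small $p$, let $r=p^{1/\beta}$ and
$$a(u)=p\exp\{-\min(|u-x_1|,|x_1|/2)/r\}.$$
Then $\log a$ is $1/r$-Lipschitz, and $|a(u)-a(u')|\le p\min(1,|u-u'|/r)\le|u-u'|^\beta$. Let $W_i$ be i.i.d. centred Gaussian elements of $e_1^\perp$, whose covariance is the restriction of $D$.

Suppose first that $\varrho=\beta/(2\beta+1)$. Take $p=\varepsilon/\log n$ and $Y_i=Z_ie_1+W_i$, where $(Z_i)$ is stationary with transition density
$$\phi(z)\{1+j\,a(u)(\cos z-e^{-1/2})\},\qquad j=0,1.$$
Both processes lie in $\mathcal P$ for large $L$, and their targets differ by a constant multiple of $p$. The Kullback–Leibler divergence of $j=1$ from $j=0$ is $\lesssim n\mathbb Ea(Z_0)^2\lesssim np^2r\to0$. This proves the claim in this case.

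Now suppose that $\varrho<\beta/(2\beta+1)$, so that $\kappa<1$. In this proof, let
$$p=\varepsilon,\qquad k=\lceil40npr\rceil,\qquad h=h_k,\qquad\omega=\log n.$$
From (3.2), (5.1) and $\varrho\le\beta/2$,
$$h\asymp p^{1/\kappa},\qquad k\to\infty,\qquad k/n\to0,\qquad r\ge n^{-1/2},\qquad p/r\le k.\tag{6.1}$$

*The processes.* For $j=0,1$, let $g_j$ be the density proportional to
$$\phi(t)(1+j\cos\omega t)\,\mathbb 1\{|t|\le\omega\}.$$
For $\theta\in\mathbb R^k$, indexed by $k<s\le2k$, put
$$w=n^{-1/2}\sum_{k<s\le2k}s^{-\gamma/2}\theta_se_s,\qquad b^2=1+|w|^2.$$
Let $(V_i)$ be the following stationary chain, independent of $(W_i)$. Given the past, draw a mark $B_i\sim\text{Bernoulli}(a(V_{i-1}))$. If $B_i=0$, draw $V_i\sim N(0,1)$. If $B_i=1$, set $V_i=T_i/b^2$, where $T_i/h\sim g_j$.

For large $n$, $a$ equals $a(0)$ at all marked values. Thus $\bar a=\mathbb EB_i$ does not depend on $j$ or $\theta$, and $\bar a\le2\phi(0)pr+2a(0)\le pr$. Define
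$$Y_i=V_i(e_1+w)+\big(W_i-\langle w,W_i\rangle e_1\big).$$
The two terms are orthogonal. So (2.1) holds with $\varphi=(e_1+w)/b$, $Z_i=bV_i$ and i.i.d. Gaussian $R_i$.

Give $\theta$ the standard normal prior. Call it regular if $|\theta|^2\le2k$, which has probability tending to one. Uniformly over regular $\theta$,
$$q:=\langle w,D^{-1}w\rangle\to0,\qquad\sigma^2:=\langle w,Dw\rangle\le2h^2,\qquad|w|^4\le q\sigma^2,\qquad\sigma\le|w|=o(r).\tag{6.2}$$

*Membership of $\mathcal P$.* Let $\theta$ be regular. The transition law of $V_i$ is symmetric and dominates $\frac12N(0,1)$, so the process has mean zero and mixes geometrically. The rest of Condition 1 is immediate.

Next, $Y_i=M(V_ie_1+W_i)$, where $My=y+\langle y,e_1\rangle w-\langle y,w\rangle e_1$. The operator $D^{-1/2}MD^{1/2}$ is within $\sqrt q+\sigma\to0$ of the identity, and $\mathbb EV_i^2\to1$. This gives Condition 2, with $\varphi$ the leading eigenfunction.

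The marked part of the transition law gives an interval of length $\delta$ mass
$$\lesssim p\min(1,\delta/h)\le p(\delta/h)^\kappa\lesssim\delta^\kappa.$$
Together with the Hölder bound on $a$, this gives (3.1). Near $x_1$, the invariant density is a multiple of a Gaussian density. Condition 3 follows.

*Separation.* The event $Z_0=\langle x,\varphi\rangle$ corresponds to $V_0=x_1+O(|w|)$. There $a=p(1+o(1))$, by (6.2). Since $h=o(p)$,
$$F(h/\omega)-F(-h/\omega)=\frac{2\phi(0)p}{\omega}\,\big(1+j\sin1+o(1)\big),\tag{6.3}$$
uniformly over regular $\theta$. An estimate with error below $cp/\omega$ therefore determines $j$.

*A simpler experiment.* Reveal the marks and write $Y_i=U_ie_1+X_i$ with $X_i\perp e_1$. Then
$$X_i=V_iw+W_i,\qquad U_i=V_i-\langle w,W_i\rangle=b^2V_i-\langle w,X_i\rangle.$$
Let $\mathbb P_{j,\theta}$ be the law of $(B_i,U_i,X_i)_{i\le n}$. Let $\mathbb Q_{j,\theta}$ be the law obtained by setting instead
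$$(U_i,X_i)=\begin{cases}(V_i,\ V_iw+W_i),&B_i=0,\\ (T_i-\langle w,W_i\rangle,\ W_i),&B_i=1.\end{cases}$$
Under both laws, $(U_i,X_i)$ is independent of the past given $B_i$. For regular $\theta$, we bound the divergence of $\mathbb P_{j,\theta}$ from $\mathbb Q_{j,\theta}$ by the chain rule. Each time point makes three contributions.

(a) Given $B_i=0$, the law of $X_i$ is the same in both experiments. Given also $X_i$, the variable $U_i$ is Gaussian, with variance $b^4/(1+q)$ under $\mathbb P$ and $1/(1+q)$ under $\mathbb Q$. The conditional means differ by $\mathbb E[\langle w,W_i\rangle\mid X_i,B_i=0]$. The divergence is thus $\lesssim\sigma^2+|w|^4\lesssim h^2$.

(b) Given $B_i=1$, we have $U_i=T_i-\langle w,X_i\rangle$ in both experiments. Only the mean of $X_i$ given $T_i$ differs. The divergence is at most $q\,\mathbb ET_i^2/2\lesssim h^2$.

(c) The conditional laws of $B_i$ agree if $i=1$ or $B_{i-1}=1$. Otherwise their parameters are $a(V_{i-1})$ and $a(U_{i-1})$. Bernoulli laws with parameters $a$ and $ae^t$, both at most $1/2$, have divergence at most $4a(\cosh t-1)$, by the $\chi^2$ bound. Under $\mathbb P$, the difference $U_{i-1}-V_{i-1}$ is $N(0,\sigma^2)$ and independent of $V_{i-1}$. The contribution is therefore at most
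$$4\bar a\big(e^{\sigma^2/(2r^2)}-1\big)\lesssim h^2p/r.$$

By (6.1), the total is $\lesssim nh^2(1+p/r)\lesssim k^{2-2\gamma}\to0$. By Pinsker's inequality, it suffices to compare the mixtures $\mathbb Q_j=\mathbb E_\theta\mathbb Q_{j,\theta}$.

*Comparison of the mixtures.* Let $\mathcal G$ consist of the marks, all the $X_i$ and the unmarked $U_i$. Under $\mathbb Q_j$, the joint law of $(\mathcal G,\theta)$ does not depend on $j$. Given both, the marked $T_i/h$ are i.i.d. with density $g_j$.

Given $\mathcal G$, the vector $\theta$ is Gaussian with covariance
$$\Big(1+n^{-1}\sum_{B_i=0}U_i^2\Big)^{-1}I_k,$$
which dominates $I_k/3$ with probability tending to one.

Let $m$ be the number of marks. By Markov's inequality, $\Pr(m>k/4)\le4n\bar a/k\le1/10$. Let $H$ be the $m\times k$ matrix with entries $s^{\gamma/2}\langle X_i,e_s\rangle$, for marked $i$ and $k<s\le2k$. Given the marks, its entries are i.i.d. standard normal. For $m\le k$, its smallest singular value is at least $\sqrt k-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

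Take $t=\sqrt k/4$. Outside an event of probability $1/10+o(1)$, the vector $(\langle w,X_i\rangle)_{B_i=1}$ is then conditionally Gaussian with covariance at least
$$\frac{(2k)^{-2\gamma}}{3n}HH^{\mathsf T}\succeq c_1^2h^2I_m,\qquad c_1^2=4^{-\gamma}/48.$$
It is thus the sum of i.i.d. $N(0,c_1^2h^2)$ noise and an independent vector. Hence the conditional laws of the marked $U_i$ under $j=0$ and $j=1$ are within
$$m\,\|(g_1-g_0)*N(0,c_1^2)\|_1$$
in total variation.

The function $g_1-g_0$ differs from $\phi(t)\cos\omega t$ by $O(e^{-\omega^2/2})$ in $L_1$. For independent standard normal $\xi,\xi'$, the convolution of $\phi(t)\cos\omega t$ with $N(0,c_1^2)$ has $L_1$ norm
$$\mathbb E\big|\mathbb E[\cos\omega\xi\mid\xi+c_1\xi']\big|\le\exp\Big\{-\frac{c_1^2\omega^2}{2(1+c_1^2)}\Big\}.$$
Both quantities are $o(1/n)$.

The two mixtures are therefore within $1/10+o(1)$ in total variation. Any test of $j$ has average error at least $0.45-o(1)$. Irregular $\theta$ account for $o(1)$ of this, and (6.3) completes the proof. □

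### Properties of the estimator

The $3N$ groups $Y_i^\circ$, $(Y_i^-,Y_i^+)$ and $Y_i'$ are separated by lags of at least $\ell$. Their joint law is within $3NLe^{-\ell/L}\to0$, in total variation, of the product of their laws (Yu, 1994). We may thus treat them as independent.

From now on, $r$ and $k$ are as in Section 3.1. By (3.2) and (5.1),
$$(nr)^{-1/2}\le\varepsilon,\qquad k/(nr)\le2\varepsilon,\qquad h_k^\kappa\le\varepsilon.\tag{6.4}$$
When $\varrho\le\beta/2$, we also have $r\ge n^{-1/2}$. Conditions 1 and 2 give
$$\mathbb E\exp\big\{c|\langle v,Y_0\rangle|/\langle v,Dv\rangle^{1/2}\big\}\le2\qquad(v\ne0).\tag{6.5}$$
Applying Minkowski's inequality to the squared coordinates, we deduce that
$$(\mathbb E|\Pi_jY_0|^m)^{1/m}\lesssim m\,2^{j(1-\gamma)/2},\qquad(\mathbb E|Y_0|^m)^{1/m}\lesssim m\qquad(m\ge2).\tag{6.6}$$

**Proof.** [Lemma 1] By (6.6),
$$\mathbb E|\Pi_j(\widetilde C-C_0)|_F^2\le N^{-1}\mathbb E\big(|\Pi_jY_0|^2|Y_0|^2\big)\lesssim2^{j(1-\gamma)}/N.$$
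Since $J\lesssim\log n$, with high probability
$$|\Pi_j(\widetilde C-C_0)|_F\le2^{j(1-\gamma)/2}N^{-1/2}\log n\quad\text{for all }j\le J.$$
Let $\widetilde\lambda$ be the leading eigenvalue of $\widetilde C$. On this event, the eigenvalue gap and the sign convention give (Bosq, 2000, Lemmas 4.2 and 4.3)
$$|\widetilde\lambda-\lambda_1|+|\widetilde\varphi-\varphi|\lesssim|\widetilde C-C_0|_F\lesssim N^{-1/2}\log n.$$
Apply $\Pi_j$ to the identity
$$\widetilde\lambda(\widetilde\varphi-\varphi)=(\widetilde C-C_0)\widetilde\varphi+C_0(\widetilde\varphi-\varphi)+(1-\widetilde\lambda/\lambda_1)C_0\varphi,$$
and use $|\Pi_jC_0|_{op}\le L2^{-j\gamma/2}$. This yields $|\Pi_j(\widetilde\varphi-\varphi)|\lesssim2^{j(1-\gamma)/2}N^{-1/2}\log n$. As $\log n=o(\ell)$, the lemma follows. □

Let $Z^*\sim F$, $R^*\sim R_0$ and $Y'=Z'\varphi+R'\sim Y_0$ be independent. Let $G_{\psi,v}$ be the distribution function of
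$$\langle\psi,Z^*\varphi+R^*\rangle+\langle v,Y'\rangle.$$
All $w\in2K$ satisfy $|w|\lessapprox n^{-1/2}$, so $\langle\varphi+w,\varphi\rangle\ge1/2$ for large $n$. Lemmas 2 and 3 are under the assumptions of Theorem 3.

**Lemma 2.** *With high probability,*
$$\sup_{w,v\in2K}\|\widehat G_{\varphi+w,v}-G_{\varphi+w,v}\|_\infty\lessapprox\varepsilon.$$

**Proof.** Condition on the $Y_i^\circ$ and assume $\varphi\in\Psi$. Let $Q$ be the law of $(Y_i^-,Y_i^+,Y_i')$ given $i\in I$. Let $G^Q_{\psi,v}$ be the distribution function of $\langle\psi,Y^+\rangle+\langle v,Y'\rangle$ under $Q$. We bound $\mathrm I=G^Q-G$ and $\mathrm{II}=\widehat G-G^Q$ separately.

*Control over* I. With $c_0=\langle\widetilde\varphi,\varphi\rangle$, selection means that
$$|Z^--\langle x,\varphi\rangle-\zeta|\le r/c_0,\qquad\zeta=\big\langle\widetilde\varphi-\varphi,\ x-\langle x,\varphi\rangle\varphi-R^-\big\rangle/c_0.$$
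By (6.6), $|R^-|\le\ell$ outside an event of probability $O(e^{-c\ell})$. In that case $|\zeta|+r/c_0\le\delta$, for a deterministic $\delta\lessapprox r$.

Condition on such an $R^-$, and on $R^+$ and $Y'$. Let $\pi=2rf_0/c_0$, where $f_0$ is the density of $Z_0$ at $\langle x,\varphi\rangle$. By Conditions 1(i) and 3, selection has probability $\pi(1+O(\delta))$. Selection together with $Z^+\le z$ has probability $\pi(F(z)+O(\delta^\beta))$, uniformly in $z$.

The event defining $G^Q$ has the form $\{Z^+\le z\}$, where $z$ depends on $R^+$ and $Y'$. Integrating and dividing gives $\|\mathrm I\|_\infty\lessapprox r^\beta=\varepsilon$. We also obtain three facts.

- With high probability, $|I|\gtrsim Nr$.
- An event of probability $O(e^{-c\ell})$ has $Q$-probability smaller than any power of $n$.
- Each $G^Q_{\varphi+w,v}$ is $\kappa$-Hölder with constant $2L$. This follows from (3.1) on conditioning on $Y^-$, $R^+$ and $Y'$.

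*Control over* II. Given $I$, the selected observations are i.i.d. with law $Q$. Let $Q_I$ be their empirical law. For $0\le j\le J+1$, put $w_j=\sum_{m<j}\Pi_mw$, define $v_j$ likewise, and let
$$A_j(t)=\{Z^++\langle w_j,Y^+\rangle+\langle v_j,Y'\rangle\le t\}.$$
The quantity to be bounded is $(Q_I-Q)(A_{J+1}(t))$.

We have $\langle\Pi_jw,D\Pi_jw\rangle^{1/2}\lessapprox h_{2^j}$, and the same holds for $v$. So (6.5) and the last two facts give
$$Q\big(A_j(t)\,\triangle\,A_{j+1}(t)\big)\lessapprox h_{2^j}^\kappa,\qquad0\le j\le J.\tag{6.7}$$

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma). For a class of VC dimension $d$ and $|I|\le n$, with probability at least $1-1/n$, all its sets satisfy
$$|(Q_I-Q)(A)|\lesssim\sqrt{Q(A)\,d\log n/|I|}+d\log n/|I|.$$
For $j<J$, each of the two set differences of $A_j(t)$ and $A_{j+1}(t)$ is an intersection of two half-spaces in at most $2^{j+2}$ fixed variables. These sets form a class of VC dimension $O(2^j)$. Apply the inequality to them and to the sets $A_0(t)$. With high probability, uniformly in $w$, $v$ and $t$,
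$$|(Q_I-Q)(A_J(t))|\lessapprox(nr)^{-1/2}+\max_{j\le J}\Big(\frac{2^jh_{2^j}^\kappa}{nr}\Big)^{1/2}+\frac k{nr}\lesssim\varepsilon.\tag{6.8}$$
For the last step, the sequence $2^jh_{2^j}^\kappa$ is geometric, so its maximum is at $j=0$ or $j=J$, and (6.4) applies.

The final block is infinite dimensional. Apply Lemma 4 to the $Y_i^+$ and to the $Y_i'$. There is $\delta'\lessapprox h_k$ such that, with high probability, for all $w,v\in2K$, at most $2k$ indices satisfy
$$|\langle\Pi_Jw,Y_i^+\rangle+\langle\Pi_Jv,Y_i'\rangle|>\delta'.$$
Consequently
$$Q_I(A_J(t-\delta'))-\frac{2k}{|I|}\le Q_I(A_{J+1}(t))\le Q_I(A_J(t+\delta'))+\frac{2k}{|I|}.$$
Combine this with (6.8), the Hölder property, (6.7) for $j=J$, and (6.4). We obtain $\|\mathrm{II}\|_\infty\lessapprox\varepsilon$, uniformly in $w$ and $v$. □

Let $\mu_w$ be the law of $\xi=\langle w,R^*\rangle$, and let $\nu_w$ be the law of $\xi-\xi'$, where $\xi'=\langle w,R'\rangle$. A change of direction adds this noise to the loading and also rescales it. The next lemma shows that the rescaling can be ignored.

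**Lemma 3.** *Uniformly over $w\in2K$ with $|\varphi+w|=1$,*
$$\|G_{\varphi+w,0}-F*\mu_w\|_\infty+\|G_{\varphi,w}-F*\mu_w\|_\infty+\|G_{\varphi+w,-w}-F*\nu_w\|_\infty\lessapprox\varepsilon.$$

**Proof.** Assume $w\ne0$. Since $\langle w,\varphi\rangle=-|w|^2/2$, the three variables concerned differ from $Z^*+\xi$, $Z^*+\xi'$ and $Z^*+\xi-\xi'$ by at most $|w|^2(|Z^*|+|Z'|)/2$.

Compare $F$ with the law of $Z_1$ given $|Z_0-\langle x,\varphi\rangle|\le r$. By Conditions 1 and 3,
$$\Pr(|Z^*|>\ell)\lesssim r^\beta+e^{-c\ell}/r\lesssim\varepsilon,$$
and the same bound holds for $Z'$. Adding the independent variable $-\xi'$ cannot increase concentration. By Lemma 5(i), it therefore suffices to show that
$$\min\{|w|^{2\kappa},\ |w|^2\sigma^{\kappa-1}\}\lessapprox\varepsilon,\qquad\sigma^2=\mathrm{Var}\,\xi.$$

Let $j$ maximise $|\Pi_jw|$. Then $|w|^2\le(J+1)|\Pi_jw|^2\lessapprox2^{j(1-\gamma)}/n$. If $j=J$, this gives $|w|^2\lessapprox h_k$, and the first term is small enough by (6.4).

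If $j<J$, Condition 2 gives
$$\sigma^2=\langle w,C_0w\rangle-\frac{\lambda_1|w|^4}4\ge|w|^2\Big(\frac{c\,2^{-j\gamma}}{J+1}-C|w|^2\Big).$$
Here $|w|^2\lessapprox2^{-j\gamma}k/n$, and $k/n$ is polynomially small. Thus $2^{-j\gamma/2}|w|\lessapprox\sigma$, and
$$|w|^2\sigma^{\kappa-1}\lessapprox|w|^{1+\kappa}2^{j\gamma(1-\kappa)/2}\lessapprox(2^j/n)^{1/2}h_{2^j}^\kappa.$$
The right side is geometric in $j$, and it is $\lesssim\varepsilon$ at both $j=0$ and $j=J$. □

**Proof.** [Theorem 3] Work on the events of Lemmas 1 and 2. Then $\varphi\in\Psi$, and differences of elements of $\Psi$ lie in $2K$. Define $\Delta$ like $\widehat\Delta$, with $G$ in place of $\widehat G$. By Lemma 2, $\sup_\Psi|\widehat\Delta-\Delta|\lessapprox\varepsilon$.

The first two terms of Lemma 3 give $\Delta(\varphi)\lessapprox\varepsilon$. Hence $\Delta(\widehat\psi)\lessapprox\varepsilon$. Write $\widehat\psi=\varphi+w$ and take $\psi'=\varphi$ in $\Delta(\widehat\psi)$. As $G_{\varphi,0}=F$, the third term of Lemma 3 gives
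$$\|F-F*\nu_w\|_\infty\lessapprox\varepsilon.$$
By Lemma 5(ii), $\|F-F*\mu_w\|_\infty\lessapprox\varepsilon$, the case $w=0$ being trivial. Finally, $\|\widehat F-F*\mu_w\|_\infty\lessapprox\varepsilon$ by Lemmas 2 and 3.

The map $(\psi,v)\mapsto G_{\psi,v}$ is uniformly continuous by (3.1). The argument is therefore unchanged if, for measurability, step 4 is carried out over a countable dense subset of $\Psi$. □

### The estimator based on the empirical eigenfunction

**Proof.** [Proposition 1] Take i.i.d. curves with $\varphi_s=e_s$ and independent loadings. Let
$$F(z)=\tfrac12+\tfrac12\,\mathrm{sgn}(z)|z|^\kappa\qquad(|z|\le1),$$
and let the other loadings be centred uniform with variances $\lambda_1s^{-\gamma}$. Then $|Y_i|\le M$ for a constant $M$. Conditions 1–3 hold for large $L$ whenever $x_1=\langle x,e_1\rangle$ satisfies $0<|x_1|<1$, which is true for almost every $x$.

The sequence $\sqrt n(\widehat\varphi-e_1)$ converges in law to a centred Gaussian element of $e_1^\perp$ (Dauxois et al., 1982). The limit is almost surely nonzero, since its $e_2$ coordinate has variance $\lambda_1\lambda_2/(\lambda_1-\lambda_2)^2$. Choose a compact set $\mathcal K\subset e_1^\perp\setminus\{0\}$ of limit probability above $3/4$. On $\mathcal K$, the variance of $\langle v,R_0\rangle$ is bounded away from zero.

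Fix $\delta\in(0,1)$ and cover $\mathcal K$ by finitely many open balls of radius $\delta$ with centres in $\mathcal K$. For large $n$, with probability at least $3/4$, $\sqrt n(\widehat\varphi-e_1)$ lies in one of them. If its centre is $v$, then $|\langle\widehat\varphi,Y_i\rangle|\le\delta n^{-1/2}$ implies
$$|Z_i+n^{-1/2}\langle v,R_i\rangle|\le(1+M)\delta n^{-1/2}.$$
By Lemma 5(i), this last event has probability at most $C\delta n^{-\kappa/2}$, where $C$ does not depend on $\delta$.

Because $r\sqrt n\to\infty$, the indices selected by (2.2) include those with $|Z_{i-1}-x_1|\le r/2$, and all of them satisfy $|Z_{i-1}-x_1|\le2r$. For each centre $v$, the resulting bounds on the numerator and denominator are sums of 1-dependent indicators. Also $nr\,n^{-\kappa/2}\to\infty$.

Chebyshev's inequality now shows that, with probability at least $3/4-o(1)$, the estimator gives $[-\delta n^{-1/2},\delta n^{-1/2}]$ mass at most $C'\delta n^{-\kappa/2}$, where $C'$ does not depend on $\delta$. The true mass is $\delta^\kappa n^{-\kappa/2}$. Choose $\delta$ with $\delta^\kappa\ge2C'\delta$. □

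### 6.1. Supplementary lemmata

**Lemma 4.** *Let $Y_1,\dots,Y_N$ be independent and satisfy (6.5). With high probability, for every $w\in\mathcal H$, fewer than $k$ indices satisfy*
$$|\langle\Pi_Jw,Y_i\rangle|>3\ell k^{-\gamma/2}|\Pi_Jw|.$$

**Proof.** Put $X_i=\Pi_JY_i$ and $d=\ell k^{1-\gamma/2}$. By (6.6), $\max_i|X_i|^2\le d^2/k$ with high probability.

Fix indices $i_1<\dots<i_k$ and signs, and let $S_m=\sum_{l\le m}\pm X_{i_l}$. Let $\theta_m=S_{m-1}/|S_{m-1}|$, taken to be zero if $S_{m-1}=0$, and let
$$A=\sum_{m\le k}|\langle\theta_m,X_{i_m}\rangle|.$$
Since $\langle\theta_m,D\theta_m\rangle\le k^{-\gamma}$, successive conditioning in (6.5) gives $\mathbb E\exp(ck^{\gamma/2}A)\le2^k$. Thus $A\le d$ for all choices of indices and signs, outside an event of probability at most $(4Ne^{-c\ell})^k\to0$.

Let $H=\max_m|S_m|$. Expanding $|S_m|^2$ gives $H^2\le d^2+2Hd$, so $H\le3d$. If $k$ indices satisfied the inequality in the lemma, suitable signs would give $\langle\Pi_Jw,S_k\rangle>3d|\Pi_Jw|$, a contradiction. □

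**Lemma 5.** *Let $\xi$ have mean zero and variance $\sigma^2>0$, and let $\xi/\sigma$ have a density bounded by $Le^{-|t|/L}$. Let $\mu$ be the law of $\xi$, and let $\nu$ be the law of $\xi-\xi'$ for an independent copy $\xi'$.*

*(i) If $Z$ is independent of $\xi$ and its distribution function is $\kappa$-Hölder with constant $L$, then*
$$\sup_t\Pr(|Z+\xi-t|\le\delta)\lesssim\min\{\delta^\kappa,\delta\sigma^{\kappa-1}\}.$$

*(ii) For every distribution function $F$,*
$$\|F-F*\mu\|_\infty\lesssim\|F-F*\nu\|_\infty.$$

*The constants depend only on $L$.*

**Proof.** (i) The first bound follows by conditioning on $\xi$. For the second, divide the line into intervals of length $\sigma$, each of which has $Z$-probability at most $L\sigma^\kappa$. The density of $Z+\xi$ is then
$$\lesssim\sigma^{-1}\sum_{m\in\mathbb Z}e^{-|m|/L}\sigma^\kappa\lesssim\sigma^{\kappa-1}.$$

(ii) By scaling, let $\sigma=1$. Let $\chi$ be the characteristic function of $\xi$, and put
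$$m=\frac{1-\chi}{1-|\chi|^2}.$$
By Taylor's formula with integral remainder, $1-\chi(s)=s^2A(s)$ and $1-|\chi(s)|^2=s^2B(s)$. The functions $A$, $B$ and their derivatives are bounded in terms of $\mathbb E|\xi|^3$, and $B(0)=1$. So $m=A/B$ and $m'$ are bounded on $[-s_0,s_0]$, for some $s_0=s_0(L)>0$.

For $|s|\ge s_0$, the density bound shows that $s\xi$ modulo $2\pi$ has a uniformly bounded density. The same is then true of $s(\xi-\xi')$, and hence
$$1-|\chi(s)|^2=\mathbb E\{1-\cos s(\xi-\xi')\}\ge c.$$
It follows that $|m-1|\lesssim|\chi|$ and $|m'|\lesssim|\chi'|$ for $|s|\ge s_0$.

By Plancherel's theorem, $\chi$ and $\chi'$ are bounded in $L_2$, and hence so are $m-1$ and $m'$. Therefore $m-1$ is the Fourier transform of a function $g$ with $\int(1+t^2)|g(t)|^2dt\lesssim1$. By the Cauchy–Schwarz inequality, $\|g\|_1\lesssim1$.

Comparing Fourier transforms gives
$$\delta_0-\mu=(\delta_0+g)*(\delta_0-\nu),$$
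where $\delta_0$ is the unit mass at zero. Convolving with $F$ proves (ii). □
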